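# Blind Spots of Linear Monitors for Robust Stochastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guarantee verified on a robust Markov model applies only while the environment stays within that model. The *mixture of linear monitors* of Kurečka et al. checks this at runtime. It turns log-linear weights on $d$ features into fair bets, either by scaling or by reverse information projection (RIPr). The mixture learns the best bet that its features can express, but that bet may gather no evidence although the model is wrong. We ask how many features are needed to rule out such *blind spots*. For scale bets we determine the exact number, which is typically one feature per free transition probability. For RIPr bets, $F+2$ features suffice whenever the uncertainty sets are full-dimensional polytopes with at most $F$ constraints, *whatever the number of states*. This is optimal up to a factor of about two. We then determine what few features cost in detection time. Consider $N$ state-action pairs with two successors each and a common probability interval inside $(1/2,1)$. Three features are necessary and sufficient for RIPr bets, while scale bets need $N$. If at most $k\le N^{\beta}$ pairs are misspecified, with $\beta<1$, the best RIPr monitor with $d\ge3$ features is slower than an oracle by a worst-case factor of
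$$\Theta\Big(N^{2/(d-2)}\Big(1+\frac{k\log N}{d+\log N}\Big)\Big).$$

## 1 Introduction

*Monitoring by Betting.* A robust model lists, for each state-action pair, the successor distributions that it considers possible. A runtime monitor should report when the environment leaves these sets, and should raise a false alarm with probability at most $\alpha$ over the whole run. Kurečka, Andriushchenko, Češka, Paoletti and Novotný [1] organise the design of such monitors around bets. Their mixture of linear monitors computes weights from $d$ features, makes them fair by the *scale* or the *RIPr* construction, and averages the resulting wealth over the parameters. For interval models, its log-wealth after $T$ steps is within $O(d\log T)$ of that of any fixed parameter. This is a reason to keep $d$ small.

*Blind Spots.* The regret bound says nothing when no parameter makes the wealth grow. Example 3 of [1] shows this happening to score-based bets: the errors under two actions cancel, and the mismatch goes unnoticed. Transition-wise monitors [3, 4] avoid cancellation by spending a parameter on every transition.

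*Our Motivation.* How many features does a linear monitor need so that no mismatch can hide? Counting dimensions suggests that nothing short of the transition-wise design will do. One might also expect the bet construction to be irrelevant. The two constructions have the same regret bound in [1], and their linear monitors perform almost identically in its experiments. We show that dimension counting gives the right answer for scale bets, and that it is wrong by an unbounded factor for RIPr bets.

### 1.1 Our Approach and Contributions

*Scale Bets.* A scale monitor has no blind spot exactly when its features span every constraint of every uncertainty set separately (Theorem 1). With few features, it misses even arbitrarily large errors at most state-action pairs (Proposition 1).

*RIPr Bets.* The RIPr construction places the neutral bet $e\equiv1$ whenever its input lies in the uncertainty set [1, Section 4.4]. We use this to let a short parameter vector select one state-action pair while abstaining at all others. As a result, $F+2$ features remove every blind spot (Theorem 2). Some models need $F/2$ features, even with only three successors per pair (Theorem 3).

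*Features versus Detection Time.* For uncertainty sets of bounded support size and fixed width, $O(k\log N)$ features nearly match the oracle on all environments with $k$ misspecified pairs (Theorem 4). Theorem 5 gives the trade-off stated in the abstract. Its upper and lower bounds match for every $d\geq3$, with constants independent of $N$, $k$ and $d$. For the two-successor model of that theorem, the numbers of features needed are as follows.

| Requirement | Scale | RIPr |
|---|---|---|
| No blind spot ($N\ge4$) | $N$ | $3$ |
| Within a constant factor of the oracle on $k\le N^\beta$ misspecified pairs | at least $N$ | $\Theta(k\log N)$ |

All proofs are in Appendix A.

## 2 Setup and Notation

We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\langle p,e\rangle=\sum_xp(x)e(x)$. Logarithms, exponentials and quotients of vectors are taken coordinatewise. The distribution proportional to $\exp(y)$ is $\operatorname{softmax}(y)$. We put $\mathrm{KL}(q\Vert\mathcal U)=\min_{p\in\mathcal U}\mathrm{KL}(q\Vert p)$ and $x_+=\max(x,0)$.

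### 2.1 Robust Model

Each history determines one of $N$ *contexts*, such as the current state-action pair. The model assigns to context $s$ a polytope $\mathcal U_s$ of successor distributions. Its support $\mathcal X_s$ has $n_s\le n$ elements. An outcome outside $\mathcal X_s$ causes an immediate alarm, so we consider only trajectories without such outcomes.

The model is *full-dimensional* if each $\mathcal U_s$ has nonempty interior in the affine hull of $\Delta(\mathcal X_s)$. We then fix descriptions
$$\mathcal U_s=\{p\in\Delta(\mathcal X_s):\langle p,c_{s,f}\rangle\le0\ \text{ for } f=1,\dots,F_s\}$$
in which no constraint can be dropped and $\lVert c_{s,f}\rVert_\infty=1$. Let $F=\max_sF_s$. An interval model is full-dimensional if its bounds satisfy $a_x<b_x$ on $\mathcal X_s$ and $\sum_x a_x<1<\sum_x b_x$. It has $F\le2n$.

**Example 1.** Fix $1/2<a<b<1$. In the *binary model*, every context has two successors, and the first has probability in $[a,b]$. The line world of [1] is of this form, with $[a,b]=[0.65,0.85]$ and two contexts per cell. We write $A=\log\frac a{1-a}$ and $B=\log\frac b{1-b}$, so that $0<A<B$.

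### 2.2 Mixture of Linear Monitors

A *feature map* assigns to each context a matrix $\varphi_s\in\mathbb R^{\mathcal X_s\times d}$. Features depend on the history only through the context. Without this restriction, a single feature could carry an entire transition-wise estimator.

A bet $e\geq0$ is *fair* at $s$ if $\langle p,e\rangle\le1$ for all $p\in\mathcal U_s$. For $\theta\in\mathbb R^d$, the two constructions of [1] give the fair bets
$$\text{scale: }\ e_s^\theta=\frac{\exp(\varphi_s\theta)}{\max_{p\in\mathcal U_s}\langle p,\exp(\varphi_s\theta)\rangle},\qquad\quad\text{RIPr: }\ e_s^\theta=\frac{r}{p^*}.$$
Here $r=\operatorname{softmax}(\varphi_s\theta)$, and $p^*$ is the unique minimiser of $\mathrm{KL}(r\Vert\cdot)$ over $\mathcal U_s$.

Let $W_t^\theta$ be the product of the first $t$ payoffs. The mixture wealth is $W_t=\int W_t^\theta\,d\pi(\theta)$, where $\pi$ is the standard Gaussian. The alarm time is $\tau_\alpha=\inf\{t:W_t\ge1/\alpha\}$. The resulting *scale monitor* and *RIPr monitor* are $\alpha$-valid for every feature map [1].

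### 2.3 Problem Statement

Let $T_s(t)$ count the steps taken from $s$ among the first $t$ steps, and let $\hat q_s(t)$ be the empirical distribution of their outcomes. A trajectory has *profile* $(\mu,q)$ if $T_s(t)/t\to\mu_s>0$ and $\hat q_s(t)\to q_s$ for all $s$. For instance, almost every trajectory of an irreducible Markov chain has a profile. A context with $q_s\notin\mathcal U_s$ is a *fault*. Define
$$G(\theta)=\sum_s\mu_s\langle q_s,\log e_s^\theta\rangle,\qquad\Gamma=\sup_\theta G(\theta),\qquad\Gamma^*=\sum_s\mu_s\,\mathrm{KL}(q_s\Vert\mathcal U_s).$$
The number $\Gamma^*$ is the growth rate of the *oracle*, which knows $q$ and places the log-optimal fair bets. Jensen's inequality gives $\Gamma\le\Gamma^*$.

**Lemma 1.** *On every trajectory with profile $(\mu,q)$ we have $\frac1t\log W_t\to\Gamma$. Hence, as $\alpha\downarrow0$, the ratio $\tau_\alpha/\log(1/\alpha)$ tends to $1/\Gamma$ if $\Gamma>0$, and to $\infty$ otherwise.*

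**Definition 1.** A profile with at least one fault is a *blind spot* of the monitor if $\Gamma\le0$. The *slowdown* of the monitor on a profile with a fault is $\Gamma^*/\Gamma$, or $\infty$ on a blind spot.

The slowdown is thus the limiting ratio of the monitor's detection time to the oracle's benchmark $\log(1/\alpha)/\Gamma^*$. We seek the least $d$ for which some feature map has no blind spot, and the least worst-case slowdown for each $d$.

## 3 Blind Spots of the Bet Constructions

### 3.1 Scale Construction

Let $L\subseteq\bigoplus_s\mathbb R^{\mathcal X_s}$ be spanned by the $d$ feature columns and the indicators of the $N$ contexts. We view $c_{s,f}$ as an element of this direct sum that vanishes outside $s$.

**Theorem 1.** *For a full-dimensional model, the scale monitor has no blind spot if and only if $L$ contains every $c_{s,f}$. The least number of features achieving this is*
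$$D=\sum_s\big(\dim\operatorname{span}(\mathbf 1,c_{s,1},\dots,c_{s,F_s})-1\big).$$
*It equals $\sum_s(n_s-1)$ if every member of each $\mathcal U_s$ is positive on $\mathcal X_s$.*

*Suppose some $c_{s,f}\notin L$, and let $\mu_0\in(0,1/N]$. Then there is a $q$ with exactly one fault such that $(\mu,q)$ is a blind spot whenever $\min_s\mu_s\ge\mu_0$. On every trajectory with such a profile, $W_t\le1$ for all large $t$.*

On these trajectories the monitor never raises an alarm once $\alpha$ is small enough. The fault that we construct is small, but large faults are missed too.

**Proposition 1.** *Consider a scale monitor with $d$ features for the binary model. Let $\mu$ be uniform. For all but at most $2d/(b-a)$ contexts $s$, every profile with a fault at $s$ and probability $(a+b)/2$ at all other contexts is a blind spot.*

### 3.2 RIPr Construction

**Example 1 (continued).** Number the contexts $1,\dots,N$. Give the second successor of $s$ the zero feature vector, and give the first successor the vector
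$$\Big(\tfrac{A+B}2,\ \ \tfrac{B-A}2\cos\tfrac{\pi s}N,\ \ \tfrac{B-A}2\sin\tfrac{\pi s}N\Big).$$
For $\theta=(1,z)$ with $z\in\mathbb R^2$, the RIPr bet at $s$ is neutral exactly when $z$ lies in a strip. The $N$ strips intersect in a regular $2N$-gon. A point just outside the middle of an edge bets at one context, in one direction, and abstains everywhere else. Errors at different contexts therefore cannot cancel. For a line world with 1250 cells, these three features leave no blind spot, whereas a scale monitor needs 2500.

In general, the uncertainty sets differ between contexts and need not be convex in log-coordinates. The idea nevertheless extends.

**Theorem 2.** *Every full-dimensional model has a feature map with $d=F+2$ whose RIPr monitor has no blind spot. Moreover, suppose a trajectory visits some context $s$ infinitely often and the distance from $\hat q_s(t)$ to $\mathcal U_s$ does not tend to zero. Then this monitor raises an alarm on that trajectory for every $\alpha$.*

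In a Markov environment, under any policy, the monitor therefore almost surely reports every fault that is visited infinitely often. Appending features cannot decrease $\Gamma$. So the same $F+2$ features also remove the blind spots of any hand-designed RIPr monitor.

The dependence on the number of constraints cannot be avoided.

**Theorem 3.**

*(a) For every even $F\ge6$, there is a full-dimensional model with three successors and $F$ constraints per context on which every RIPr monitor with $d<F/2$ has a blind spot.*

*(b) For every $n\ge3$, there is a full-dimensional interval model with $n$ successors on which every RIPr monitor with $d<n-1$ has a blind spot.*

**Remark 1.** The saving comes from robustness. If each $\mathcal U_s$ is a singleton $\{p_s\}$, RIPr monitors also need $\sum_s(n_s-1)$ features. With fewer, there is a nonzero $z\perp L$, and we may choose its sign so that $\langle z,\log p\rangle\ge0$. Put $q_s=p_s+\varepsilon z_s/\mu_s$ for small $\varepsilon>0$, and $r_s=\operatorname{softmax}(\varphi_s\theta)$. Since $\log r\in L$,
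$$G(\theta)=-\sum_s\mu_s\mathrm{KL}(p_s\Vert r_s)-\varepsilon\langle z,\log p\rangle\le0.$$
Widening the singletons into intervals, however slightly, lowers the requirement to at most $2n+2$.

## 4 Performance Analysis

The parameters in the example can move only $O(N^{-2})$ past one edge before they cross another, so their bets are small. More features leave room for larger bets, placed at several contexts at once.

### 4.1 Matching the Oracle

For $\rho\in(0,1)$, call a model *$\rho$-regular* if the following hold for each $s$:

- every member of $\mathcal U_s$ is at least $\rho$ on $\mathcal X_s$;
- some $p_s^\circ\in\mathcal U_s$ satisfies $\operatorname{softmax}(\log p_s^\circ+y)\in\mathcal U_s$ whenever $\lVert y\rVert_\infty\le\rho$.

The binary model is $\rho$-regular for some $\rho$ depending only on $a$ and $b$.

**Theorem 4.** *Let the model be $\rho$-regular. Let $\ell\ge1$ be an integer, $\varepsilon\in(0,1)$ and $R=1+\log\frac1{\varepsilon\rho}$. There is a feature map with*
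$$d=O\big((R/\rho)^2\,\ell n\log(eNn)\big)$$
*whose RIPr monitor has slowdown at most $\max(1,k/\ell)/(1-\varepsilon)$ on every profile with $k\geq1$ faults. For an interval model, the same monitor satisfies, on every trajectory and for every $T\geq1$,*
$$\log W_T\ \ge\ (1-\varepsilon)\max_{|K|\le\ell}\sum_{s\in K}T_s(T)\,\mathrm{KL}\big(\hat q_s(T)\Vert\mathcal U_s\big)-d\big(R^2+\log(1+2RT)\big),$$
*where $K$ ranges over sets of visited contexts.*

The cost of learning in this bound is logarithmic in $N$. For transition-wise features, the regret bound of [1] is linear in $N$.

### 4.2 The Optimal Trade-off

For the binary model, consider the supremum of the slowdown over all profiles with between $1$ and $k$ faults. Let $S(N,k,d)$ be its infimum over all RIPr monitors with $d$ features.

**Theorem 5.** *Fix $1/2<a<b<1$ and $\beta\in(0,1)$. Let $N\ge4$ and $1\le k\le N^\beta$. If $d\le2$, every RIPr monitor has a blind spot with a single fault. If $d\ge3$, then*
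$$S(N,k,d)=\Theta\Big(N^{2/(d-2)}\Big(1+\frac{k\log N}{d+\log N}\Big)\Big),$$
*with constants depending only on $a,b,\beta$. The upper bound holds for all $k\le N$. The lower bounds hold already for uniform $\mu$ and faults of a fixed size.*

The optimal slowdown is of order $kN^2$ with three features, $kN$ with four, and $k$ with $\log N$. Up to that point, extra features buy a larger bet at a single context. After it, they buy more contexts, until the slowdown becomes constant at $d=\Theta(k\log N)$.

The lower bound must cover monitors that serve only some of the faults, or that accept losses at correct contexts. A random partition of the contexts limits how many faults can be served together. A bound on disjoint caps of a convex body limits the size of each bet. Uniform $\mu$ arises, for example, when the agent picks one of $N$ actions at random. A particular transition graph may exclude some profiles, and the theorem does not exploit this.

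## 5 Related Work

*Runtime model monitoring.* The monitors studied here, their validity and their regret bound are due to [1]. That paper compares feature maps by examples and experiments. The alignment monitors of [2] pool evidence through a score, and the tests of [3, 4] estimate every transition. Antonov et al. [8] show that an auditor of quantile forecasts can be powerless against errors outside its information. Our monitors see the whole context, and only the dimension of the parameter is limited. We know of no earlier bounds on the dimension needed to avoid blind spots.

*Optimal bets.* The optimality and duality theory of the RIPr is developed in [5, 6]. Saha and Ramdas [7] attain the oracle rate against one total-variation ball by estimating the entire distribution. Sparse changes across many streams can be handled by dedicated statistics [16] or by sketching the observations [17]. In our setting the observations are uncompressed, and the selection of contexts is carried out by the projection.

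*Low-dimensional representations.* Theorem 4 borrows the dual certificates of compressed sensing [11]. Isolating subsets by linear functionals is studied for neighbourly polytopes [12], retrieval embeddings [13] and superposition [14]. The lower bound of [14] also passes to an independent set by Turán's theorem. Those works ask that every sparse pattern be realised or decoded. The slowdown instead rewards partial success and charges for bets placed at correct contexts, so it requires a different lower bound. The counting in Theorem 3(a) follows the idea behind the non-existence of finite-dimensional universal normed spaces [15]. Proposition 1 uses a standard sensitivity bound via Auerbach bases, as in [18].

## 6 Conclusion

The bet construction decides whether a linear monitor without blind spots must grow with the model. Scale monitors must, while RIPr monitors need only about as many features as one uncertainty set has constraints.

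Our results concern the exact mixture. Inequality (1) below shows that a single parameter gains on at most one of the $2N$ single-fault profiles defined there. A fixed particle approximation without blind spots therefore still needs $2N$ particles. We also do not claim that RIPr bets are better for every given feature map. Finally, when $k=N^{1-o(1)}$, monotonicity in $k$ extends Theorem 5 only up to a factor $N^{o(1)}$, and the exact order remains open.

## References

1. M. Kurečka, R. Andriushchenko, M. Češka, N. Paoletti, P. Novotný. Anytime-valid monitoring of robust stochastic models. arXiv:2610.26193, 2026.
2. T. A. Henzinger, K. Kueffner, V. Singh, I. Sun. Alignment monitoring. *Runtime Verification*, 2025.
3. G. Fields, T. Javidi, S. Shekhar. Sequential one-sided hypothesis testing of Markov chains. 2025.
4. A. Sethi et al. Asymptotically optimal sequential testing with Markovian data. 2026.
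5. T. Lardy, P. Grünwald, P. Harremoës. Reverse information projections and optimal e-statistics. *IEEE Trans. Inf. Theory*, 2024.
6. M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
7. A. Saha, A. Ramdas. Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130, 2026.
8. I. Antonov, S. Mukherjee, R. Pibernik, Y. J. Choe. Bet on features: anytime-valid and feature-aware auditing of conditional quantile forecasters. arXiv:2607.11653, 2026.
9. M. Naszódi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.*, 2020.
10. S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.
11. E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
12. N. Linial, I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.*, 2006.
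13. K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
14. N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
15. C. Bessaga. A note on universal Banach spaces of a finite dimension. *Bull. Acad. Polon. Sci.*, 1958.
16. H. P. Chan. Optimal sequential detection in multi-stream data. arXiv:1506.08504.
17. Y. Cao, A. Thompson, M. Wang, Y. Xie. Sketching for sequential change-point detection. arXiv:1505.06770.
18. M. Langberg, L. J. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

## A Proofs

### A.1 Additional Notation and Tools

We use the following known results.

- **Polytope approximation** [9]. There is an absolute constant $C$ with the following property. If $Q\subset\mathbb R^m$ is a convex body with centre of mass $0$ and $\varepsilon\in(0,\frac12)$, some polytope $P$ with at most $C^m\varepsilon^{-(m-1)/2}$ vertices satisfies $(1-\varepsilon)Q\subseteq P\subseteq Q$.
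- **Kashin–Garnaev–Gluskin** [10, Theorem 1.1]. There is an absolute constant $C_{\mathrm K}$ such that, for $m<m'$, some $m\times m'$ matrix satisfies $\lVert z\rVert_2\le C_{\mathrm K}\sqrt{\log(em'/m)/m}\,\lVert z\rVert_1$ for all $z$ in its kernel.
- **Mixture regret** [1, Theorem 5]. For an interval model with feature entries bounded by $R$ in absolute value, every trajectory, $\theta$ and $T\geq1$ satisfy $\log W_T\ge\log W_T^\theta-\frac12\lVert\theta\rVert_2^2-d\log(1+2RT)-\frac d2$.
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors in which each coordinate of any $y$ is at most $\lVert y\rVert$ in absolute value.
- **Volume bound.** In a seminormed space of dimension $m$, a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^m$ points. Hence the ball has a $\delta$-net of at most that size.

In a full-dimensional model, an interior point $p_s^\circ$ of $\mathcal U_s$ is positive and satisfies all constraints strictly. Since constraint $f$ cannot be dropped, some distribution violates it and no other. The segment from that distribution to $p_s^\circ$ contains a *facet point* $p_{s,f}$. This point is positive, has $\langle p_{s,f},c_{s,f}\rangle=0$, and satisfies the other constraints strictly.

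Part (a) of the next lemma is the standard verification criterion for the RIPr [5, 6].

**Lemma 2.** *Let $\mathcal U\subseteq\Delta(\mathcal X)$ be a polytope.*

*(a) If $r\in\Delta(\mathcal X)$ and $p\in\mathcal U$ are positive and $r/p$ is fair, then the RIPr bet of $r$ is $r/p$. In particular, it is $1$ if $r\in\mathcal U$.*

*(b) Suppose all members of $\mathcal U$ are positive. Let $p$ minimise $\mathrm{KL}(q\Vert\cdot)$ over $\mathcal U$, and let $\lambda\in(0,1)$. The RIPr bet $e$ of $(1-\lambda)p+\lambda q$ satisfies $\langle q,\log e\rangle\ge\lambda\,\mathrm{KL}(q\Vert\mathcal U)$.*

*Proof.* (a) For $p'\in\mathcal U$, Jensen's inequality gives $\mathrm{KL}(r\Vert p')-\mathrm{KL}(r\Vert p)\ge-\log\langle p',r/p\rangle\ge0$.

(b) The derivative of $\mathrm{KL}(q\Vert\cdot)$ at $p$ towards $p'\in\mathcal U$ is $1-\langle p',q/p\rangle\ge0$. So $q/p$ is fair, and so is $1-\lambda+\lambda q/p$. By (a), the latter equals $e$. Concavity of the logarithm gives the claim. ∎

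### A.2 Proof of Lemma 1

The bets are continuous in $\theta$. For RIPr bets this follows from compactness of $\mathcal U_s$ and uniqueness of the minimiser. For $\gamma<\Gamma$, the set $\{G>\gamma\}$ is therefore open and nonempty, and $e^{-\gamma t}W_t^\theta\to\infty$ on it. Fatou's lemma gives $e^{-\gamma t}W_t\to\infty$.

For the converse, each $\mathcal U_s$ contains a distribution positive on $\mathcal X_s$. So there is an $H$ such that every fair bet has $\log e\le H$ on $\mathcal X_s$. Fix $\varepsilon\in(0,1)$. For large $t$, each transition $(s,x)$ has empirical frequency at least $(1-\varepsilon)\mu_sq_s(x)$. Since $\log e_s^\theta-H\le0$, we obtain, for all $\theta$ at once,
$$\tfrac1t\log W_t^\theta\le H+(1-\varepsilon)(G(\theta)-H)\le(1-\varepsilon)\Gamma+\varepsilon H.$$
The same bound holds for $W_t$. Hence $\log W_t=\Gamma t+o(t)$, which gives the statement about $\tau_\alpha$. ∎

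### A.3 Proofs for Section 3

**Proof of Theorem 1.** Suppose $L$ contains all constraints, and $q_s$ violates $c=c_{s,f}$. For $\lambda>0$, choose $\theta$ such that $\varphi_s\theta-\lambda c$ is constant and $\varphi_u\theta$ is constant for each $u\ne s$. The bets at $u\neq s$ equal $1$, and $\max_{p\in\mathcal U_s}\langle p,\exp(\lambda c)\rangle\le1+O(\lambda^2)$. Thus $G(\theta)\ge\mu_s(\lambda\langle q_s,c\rangle-O(\lambda^2))$, which is positive for small $\lambda$.

Now suppose $c=c_{s,f}\notin L$. Choose $z\perp L$ with $\langle z_s,c\rangle>0$. Each $z_u$ sums to zero. Take $\varepsilon>0$ so small that, for all $|x|\le2\varepsilon/\mu_0$:

- $p_u^\circ+xz_u$ is interior to $\mathcal U_u$ for each $u\ne s$;
- $p_{s,f}+xz_s$ is positive and strictly satisfies all constraints of $\mathcal U_s$ other than $f$.

Put $q_s=p_{s,f}+\varepsilon z_s$, and $q_u=p_u^\circ$ for $u\ne s$. The only fault is $s$.

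If $\min_u\mu_u\ge\mu_0$, then $q_u-2\varepsilon z_u/\mu_u$ is interior to $\mathcal U_u$ for every $u$. For $u=s$, this holds because $-2\varepsilon/\mu_0\le\varepsilon-2\varepsilon/\mu_s<0$. On a trajectory with profile $(\mu,q)$, write $\hat\mu_u=T_u(t)/t$. For large $t$, the vector $\hat p_u=\hat q_u(t)-2\varepsilon z_u/\hat\mu_u$ then lies in $\mathcal U_u$. Jensen's inequality gives $\log\max_{p\in\mathcal U_u}\langle p,\exp y\rangle\ge\langle\hat p_u,y\rangle$ for all $y$. Hence, for every $\theta$,
$$\tfrac1t\log W_t^\theta\le\sum_u\hat\mu_u\langle\hat q_u(t)-\hat p_u,\varphi_u\theta\rangle=2\varepsilon\sum_u\langle z_u,\varphi_u\theta\rangle=0.$$
So $W_t\le1$. The same calculation with $(\mu,q)$ in place of the empirical values gives $\Gamma\le0$.

It remains to count. The constraints and context indicators together span a space of dimension $D+N$, while $\dim L\le d+N$. Thus $D$ features are necessary, and a basis modulo the indicators shows that they suffice. Finally, suppose a nonzero $z_s$ is orthogonal to $\mathbf 1$ and to all $c_{s,f}$. The line $p_s^\circ+xz_s$ stays in $\mathcal U_s$ until it reaches the boundary of the simplex. This is impossible if all members of $\mathcal U_s$ are positive, so in that case $s$ contributes $n_s-1$. ∎

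**Proof of Proposition 1.** Let $y_u$ be the first coordinate of $\varphi_u\theta$ minus the second. The vector $y$ ranges over a subspace $Y\subseteq\mathbb R^N$ of dimension at most $d$. Identify $q_u$ with the probability of the first successor, and put $\varepsilon=(b-a)/2$. By Jensen's inequality, the growth rate at $u$ is at most
$$q_uy_u-\max(ay_u,by_u)=\big(q_u-\tfrac{a+b}2\big)y_u-\varepsilon|y_u|.$$
So the profiles in the statement satisfy $NG(\theta)\le|y_s|-\varepsilon\lVert y\rVert_1$.

Let $(y^i)$ be an Auerbach basis of $Y$ for $\lVert\cdot\rVert_1$, and put $m_s=\sum_i|y_s^i|$. Then $|y_s|\le m_s\lVert y\rVert_1$ and $\sum_sm_s\le d$. Positive growth requires $m_s>\varepsilon$, which holds for at most $d/\varepsilon$ contexts. ∎

**Proof of Theorem 2.** At a context with $F_s=0$, every RIPr bet equals $1$, so we give it zero features and ignore it. At the other contexts, repeat pairs $(c_{s,f},p_{s,f})$ so that they are defined for all $f\le F$.

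*Bets near a facet point.* Write $c=c_{s,f}$ and $p=p_{s,f}$, and let $\psi(r,\lambda)=\langle r,c/(1+\lambda c)\rangle$. We have $\psi(p,0)=0$, and $\partial_\lambda\psi<0$ near $(p,0)$. By the implicit function theorem, $\psi(r,\cdot)$ has a root $\lambda(r)$ for $r$ near $p$. This root is continuous in $r$, vanishes at $p$, and has the sign of $\langle r,c\rangle$.

Let $r$ be a distribution near $p$ with $\langle r,c\rangle>0$. Put $\lambda=\lambda(r)$ and $p'=r/(1+\lambda c)$. Then $\langle p',c\rangle=0$, and so $\langle p',\mathbf 1\rangle=\langle p',1+\lambda c\rangle=1$. As $p'$ is near $p$, it lies in $\mathcal U_s$. The bet $1+\lambda c$ is fair, so it is the RIPr bet of $r$ by Lemma 2(a).

*The features.* Choose $\zeta_s\in\mathbb R^{\mathcal X_s}$ such that $\sum_xp_{s,f}(x)c_{s,f}(x)\zeta_s(x)\ne0$ for all $f$. This excludes only finitely many hyperplanes. Let $\sigma_{s,f}\in\{\pm1\}$ be the sign of the sum, and define
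$$r_{s,f}(y)=\operatorname{softmax}(\log p_{s,f}+y\,\sigma_{s,f}\zeta_s),\qquad y\in\mathbb R.$$
The function $y\mapsto\langle r_{s,f}(y),c_{s,f}\rangle$ vanishes at $0$ and has positive derivative there. Hence there is one $\varepsilon>0$ such that, for all $s$ and $f$, the distribution $r_{s,f}(y)$ is interior to $\mathcal U_s$ for $y\in(-2\varepsilon,0)$ and violates $c_{s,f}$ for $y\in(0,\varepsilon)$.

Pick pairwise non-parallel unit vectors $\xi_s\in\mathbb R^2$. For $\theta=(\theta',z)\in\mathbb R^F\times\mathbb R^2$, set
$$\varphi_s\theta=\sum_{f=1}^F\theta'_f\big(\log p_{s,f}-\varepsilon\sigma_{s,f}\zeta_s\big)+\varepsilon\langle\xi_s,z\rangle\zeta_s.$$

Fix $s$ and $f$. Let $\theta'$ be the $f$-th unit vector, and let $z=(1+\eta)\sigma_{s,f}\xi_s$ with $\eta>0$. At any context $u$,
$$\operatorname{softmax}(\varphi_u\theta)=r_{u,f}(y_u),\qquad y_u=\varepsilon\big(\sigma_{u,f}\langle\xi_u,z\rangle-1\big).$$
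We have $y_s=\varepsilon\eta$. For small $\eta$ and $u\ne s$, we have $|\langle\xi_u,z\rangle|<1$, and so $y_u\in(-2\varepsilon,0)$.

Thus the input to the projection is interior at every $u\ne s$. At $s$ it violates $c_{s,f}$ and is as close to $p_{s,f}$ as we wish. These conditions are open in $\theta$. For every $\lambda_0>0$, there is therefore a nonempty open set of parameters that bet $1+\lambda c_{s,f}$ at $s$, with $0<\lambda<\lambda_0$, and bet $1$ elsewhere.

*Detection.* Under the hypothesis of the theorem, $\hat q_s(t)$ has a limit point outside $\mathcal U_s$. So there are $f$, $\gamma\in(0,1]$ and $t_j\to\infty$ with $\langle\hat q_s(t_j),c_{s,f}\rangle\ge\gamma$. Take $\lambda_0=\gamma/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, every $\theta$ in the open set satisfies
$$\log W_{t_j}^\theta\ge T_s(t_j)\,\lambda\gamma/2\to\infty.$$
Fatou's lemma gives $W_{t_j}\to\infty$. For a profile with a fault at $s$, the same estimate gives $G(\theta)\ge\mu_s\lambda\gamma/2>0$. ∎

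**Proof of Theorem 3.** Both parts use the following observation. Suppose $q$ violates exactly one constraint $c$ of $\mathcal U$, and a RIPr bet $e=r/p$ has $\langle q,\log e\rangle>0$. Then
$$\langle p,c\rangle=0\qquad\text{and}\qquad\langle q,\log e\rangle+\mathrm{KL}(q\Vert r)=\mathrm{KL}(q\Vert p).\tag{$*$}$$
The second identity is immediate. If the first failed, $p+\lambda(q-p)$ would lie in $\mathcal U$ for small $\lambda>0$. Fairness and $\langle p,e\rangle=1$ would give $\langle q,e\rangle\le1$, and Jensen's inequality would give $\langle q,\log e\rangle\le0$.

(a) Put $V=F/2$. All constants in this part depend only on $V$. Fix a regular $V$-gon with centre $p^\circ$ in the open simplex on three outcomes. Choose closed discs around its vertices so small that any choice of one point per disc gives a convex $V$-gon with these properties:

- it contains a fixed disc around $p^\circ$;
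- it lies in a fixed compact subset of the open simplex;
- for each $j$, its $j$-th vertex maximises every linear functional in a fixed open cone.

By the last property and comparison of support functions, the distance between corresponding vertices of two such polygons is at most a constant times their Hausdorff distance.

For small $h>0$, take an $h$-separated set of $\Omega(h^{-2})$ points in each disc. Create a context $s$ for each resulting polygon $P_s$, so that $N=\Omega(h^{-2V})$. Distinct polygons have Hausdorff distance $\Omega(h)$. Obtain $\mathcal U_s$ by cutting each corner off $P_s$, along the segment between the two boundary points at distance $h^2$ from that vertex. Then $\mathcal U_s$ has $F$ constraints.

Suppose a monitor has no blind spot. Fix $s$ and $j$. Let $\mu$ be uniform, let $q_s$ be the $j$-th vertex of $P_s$, and let $q_u=p^\circ$ for $u\neq s$. Choose $\theta_{s,j}$ with $G(\theta_{s,j})>0$, and write its bets as $e_u=r_u/p_u$.

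For $u\ne s$, use fairness on a fixed disc around $p^\circ$, together with $\min e_u\le1\le\max e_u$. This gives a constant $\kappa>0$ such that
$$\langle p^\circ,\log e_u\rangle\le\langle p^\circ,e_u\rangle-1\le-\kappa(\max e_u-\min e_u)\le-\kappa\lVert r_u-p_u\rVert_1.$$
So the growth rate at $s$ is positive and exceeds $\kappa\sum_{u\neq s}\lVert r_u-p_u\rVert_1$. By $(*)$, the point $p_s$ lies on the $j$-th cut, and hence $\mathrm{KL}(q_s\Vert p_s)=O(h^4)$. By $(*)$ and Pinsker's inequality, $r_s$ is within $O(h^2)$ of the $j$-th vertex of $P_s$. Also, every $r_u$ is within $O(h^2)$ of $P_u$.

Subtracting the third row of each $\varphi_s$ from all its rows changes no bet. So we may regard $\varphi_s$ as an element of $\mathbb R^{2\times d}$. Give this space the seminorm $\lVert\varphi\rVert=\max_{s,j}\lVert\varphi\theta_{s,j}\rVert_\infty$. All the distributions $r_u$ above are bounded away from the boundary of the simplex, so $\lVert\varphi_s\rVert=O(1)$.

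The softmax is Lipschitz. Hence each vertex of $P_s$ is within $O(\lVert\varphi_s-\varphi_u\rVert+h^2)$ of $P_u$, and the same holds with $s$ and $u$ exchanged. For small $h$, the matrices $\varphi_s$ are therefore $\Omega(h)$-separated. If $d\le V-1$, the volume bound gives $N=O(h^{-2(V-1)})$. This is a contradiction for small $h$.

(b) Use one context, with $\frac1{2n}\le p(x)\le\frac{n+1}{2n}-\varepsilon$ for all $x$. Let $q^x$ equal $\frac{n+1}{2n}$ at $x$ and $\frac1{2n}$ elsewhere. It violates only the upper bound at $x$, and that facet lies within $O(\varepsilon)$ of $q^x$.

If there is no blind spot, $(*)$ and Pinsker's inequality give a parameter $\theta_x$ with $\operatorname{softmax}(\varphi\theta_x)$ within $O(\varepsilon)$ of $q^x$. The constants depend only on $n$. Modulo constant vectors, $\log q^x$ is $\log(n+1)$ times the $x$-th unit vector. For small $\varepsilon$, the vectors $\varphi\theta_x$ thus span $\mathbb R^n$ modulo constants, and $d\ge n-1$. ∎

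### A.4 Proof of Theorem 4

Let $m'=\sum_sn_s$ and $m=\lceil4C_{\mathrm K}^2(R/\rho)^2\ell n\log(eNn)\rceil$. Take a Kashin–Garnaev–Gluskin matrix, or the $m'\times m'$ identity if $m\ge m'$. Let $Z$ be its kernel, so that $\dim Z^\perp\le m$. The features are $(\log p_s^\circ)_s$ and an Auerbach basis of $Z^\perp$ for $\lVert\cdot\rVert_\infty$.

Let $J$ be a set of at most $\ell n$ coordinates. For $z\in Z$ we have
$$\lVert z_J\rVert_1\le\sqrt{\ell n}\,\lVert z\rVert_2\le\tfrac\rho{2R}\lVert z\rVert_1,\qquad\text{and hence}\qquad\lVert z_J\rVert_1\le\tfrac\rho R\lVert z_{J^c}\rVert_1.$$
Given $y_J$ with $\lVert y_J\rVert_\infty\le R$, the functional $z_{J^c}\mapsto-\langle y_J,z_J\rangle$ is thus well defined on $\{z_{J^c}:z\in Z\}$. Its norm with respect to $\lVert\cdot\rVert_1$ is at most $\rho$. By the Hahn–Banach theorem, it is represented by a vector $y_{J^c}$ with $\lVert y_{J^c}\rVert_\infty\le\rho$. The combined vector $y$ lies in $Z^\perp$.

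Now let $K$ be a set of at most $\ell$ contexts, and let $J$ be their transitions. For $s\in K$, let $p_s$ minimise $\mathrm{KL}(q_s\Vert\cdot)$ over $\mathcal U_s$, and prescribe
$$y_s=\log\big(\varepsilon p_s+(1-\varepsilon)q_s\big)-\log p_s^\circ.$$
These entries are at most $R$ in absolute value. Extend $y$ as above, and choose $\theta$ with $\varphi\theta=\log p^\circ+y$. Auerbach's lemma lets us take $\lVert\theta\rVert_\infty\le R$.

By regularity, $\theta$ bets $1$ outside $K$. By Lemma 2(b),
$$G(\theta)\ge(1-\varepsilon)\sum_{s\in K}\mu_s\mathrm{KL}(q_s\Vert\mathcal U_s).$$
Choosing the $\min(k,\ell)$ largest terms of $\Gamma^*$ proves the slowdown bound.

For the pathwise bound, use $\hat q_s(T)$ in place of $q_s$ and apply the mixture regret bound. The features are bounded by $R$, and $\frac12\lVert\theta\rVert_2^2+\frac d2\le dR^2$. ∎

### A.5 Proof of Theorem 5

Constants in this section depend only on $a,b,\beta$. As in the proof of Proposition 1, let $Y\subseteq\mathbb R^N$ be the space of log-odds vectors, so that $\dim Y\le d$. We regard $G$ as a function of $y\in Y$. Define the *excesses*
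$$v_s^+(y)=(y_s-B)_+,\qquad v_s^-(y)=(A-y_s)_+,\qquad v_s=v_s^++v_s^-.$$

#### Upper bound

Let $m=d-2\ge1$ and $\varrho=N^{-1/m}$. On the unit sphere of $\mathbb R^{m+1}$, the set $\{\xi:|\langle\xi,\xi_0\rangle|>\sqrt{1-\varrho^2}\}$ has normalised measure
$$\frac{\int_0^\varrho x^{m-1}(1-x^2)^{-1/2}\,dx}{\int_0^1x^{m-1}(1-x^2)^{-1/2}\,dx}\le\varrho^m=\frac1N.$$
The inequality follows by substituting $x=\varrho x'$ in the numerator. We can therefore greedily choose unit vectors $\xi_1,\dots,\xi_N$ with $|\langle\xi_s,\xi_u\rangle|\le\sqrt{1-\varrho^2}$ for $s\ne u$. Use the $d$ features given by
$$y_s=\tfrac{A+B}2\theta_0+\tfrac{B-A}2\langle\xi_s,z\rangle.$$

Take $\theta_0=1$ and $z=x\xi_s$, where $|x|\le1+\varrho^2/2\le(1-\varrho^2)^{-1/2}$. Then $y_u\in[A,B]$ for $u\ne s$, while $y_s$ takes any value within $(B-A)\varrho^2/4$ of $[A,B]$. For $p\in[a,b]$, $q\in[0,1]$ and $\lambda\le(1-b)/2$, the log-odds of $(1-\lambda)p+\lambda q$ are within $O(\lambda)$ of $[A,B]$. So Lemma 2(b) applies at $s$ with some $\lambda=\Omega(\varrho^2)$. Choosing the fault that contributes most to $\Gamma^*$ gives
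$$S(N,k,d)=O\big(kN^{2/(d-2)}\big).$$

This is the claimed bound when $d\le C_0\log N$, for any fixed $C_0$. For a sufficiently large $C_0$ and $d>C_0\log N$, apply Theorem 4 with $\varepsilon=\frac12$ and $\ell=\lfloor d/(C_0\log N)\rfloor$. It gives $S=O(1+k\log N/d)$, as required.

#### Hard profiles

Let $\operatorname{sig}(x)=1/(1+e^{-x})$. In the binary model, the projection clips the log-odds $y_s$ to the nearest point $\bar y_s$ of $[A,B]$. The growth rate at $s$ is therefore $\int_{\bar y_s}^{y_s}(q_s-\operatorname{sig}(x))\,dx$. Put
$$c_0=\tfrac12\min\{b-a,\ \operatorname{sig}(B+1)-b,\ a-\operatorname{sig}(A-1)\},$$
and let $0<\epsilon\le c_0$.

For a set $K$ of contexts with signs $\sigma_s\in\{+,-\}$, consider the following profile. The distribution $\mu$ is uniform. For $s\in K$, we set $q_s=b+\epsilon$ if $\sigma_s=+$, and $q_s=a-\epsilon$ if $\sigma_s=-$. Outside $K$, we set $q_u=(a+b)/2$.

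Outside $K$, each unit of excess loses at least $c_0$. Inside $K$, the first unit of excess on side $\sigma_s$ gains at rate at most $\epsilon$, and all other excess loses at rate at least $c_0$. Thus
$$NG(y)\le\epsilon\sum_{s\in K}\min(v_s^{\sigma_s},1)-c_0\Big[\sum_{u\notin K}v_u+\sum_{s\in K}(v_s-1)_+\Big].\tag{1}$$
Pinsker's inequality gives $N\Gamma^*\ge2|K|\epsilon^2$.

#### Few contexts can be isolated

Put $\eta=\min\{A/2,A/(8B)\}$. For a set $I$ of contexts, say that $y$ *isolates $s$ in $I$ on side $\sigma$ at level $\delta$* if
$$\delta\le v_s^\sigma(y)\le2\qquad\text{and}\qquad v_u(y)\le\eta\min(v_s^\sigma(y),1)\ \text{ for all }u\in I\setminus\{s\}.$$

**Lemma 3.** *Let $\delta\in(0,1]$. Suppose each $s\in I$ is isolated in $I$ on each side, at level $\delta$, by a vector of $Y$. If $d\le2$, then $|I|\le3$. If $d\ge3$, then $|I|\le(C_1/\delta)^{(d-2)/2}$ for a constant $C_1$.*

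*Proof.* We may assume $|I|\geq2$. Fix $s_0\in I$, let $y^0$ isolate it, and put $I'=I\setminus\{s_0\}$. Then $y_u^0\in[A/2,2B]$ for $u\in I'$.

For $s\in I'$, let $y^+$ and $y^-$ isolate $s$ on the two sides. Put
$$\omega=Ay^+-By^-,\qquad\gamma=Av_s^+(y^+)+Bv_s^-(y^-)\ge B\delta.$$
The terms $AB$ cancel, so $\omega_s=\gamma$, and $\omega_u\le\eta\gamma$ for $u\in I'\setminus\{s\}$. Define $f^s(u)=\omega_u/y_u^0$ on $I'$. Then $f^s(s)\ge\gamma/(2B)$, while $f^s(u)\le2\eta\gamma/A\le\gamma/(4B)$ for $u\ne s$. Consequently
$$f^s(s)-f^s(u)\ge\delta/4\quad(u\ne s),\qquad\quad|f^s|\le C_2:=2(A+B)(B+2)/A.\tag{2}$$

All $f^s$ belong to the space $\{(y_u/y_u^0)_{u\in I'}:y\in Y\}$, which contains $\mathbf 1$. Extend $\mathbf 1$ to a basis $\mathbf 1,\chi_1,\dots,\chi_m$ of this space, where $m\le d-1$. Put $x_u=(\chi_1(u),\dots,\chi_m(u))$. These points affinely span $\mathbb R^m$, and each $f^s$ is an affine function of them. By (2), they are distinct vertices of their convex hull $Q$. If $m\le1$, this gives $|I'|\le2$.

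If $m\ge2$, move the centre of mass of $Q$ to the origin. Take the approximating polytope $P$ for $\varepsilon=\delta/(20C_2)$. For each vertex of $P$, fix a representation as a convex combination of the $x_u$. We have $(1-\varepsilon)x_s\in P$, and $|f^s|\le C_2$ on $Q$. So at some vertex of $P$, the value of $f^s$ is at least $f^s(s)-\delta/10$. By (2), that vertex puts weight greater than $\frac12$ on $x_s$.

Different $s$ thus give different vertices, and $|I'|\le C^{d-1}\varepsilon^{-(d-2)/2}$. Since $d-1\le2(d-2)$ for $d\geq3$, the claim follows for a sufficiently large $C_1$. ∎

*The case $d\le2$.* Take $K=\{s\}$ and $\epsilon=\eta c_0$. By (1), any $y$ with $G(y)>0$ isolates $s$ among all contexts, on side $\sigma_s$, at some positive level. If none of these $2N$ profiles is a blind spot, Lemma 3 gives $N\le3$. This proves the first assertion of the theorem.

#### Few faults can be served together

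From now on $d\ge3$. For bounded $N$, the lower bound follows from $S\ge1$. So we may assume that
$$M:=\lfloor N/(2k)\rfloor\ge N^{(1-\beta)/2}\ge4.$$

**Lemma 4.** *There are a constant $\Lambda\ge4$ and a partition of the contexts into $M$ possibly empty classes with the following property. For every class $Z$, every $y\in Y$ and every $\delta\in(0,1]$,*
$$\#\{s\in Z:v_s>\delta\}\le g(\delta)+\#\{u\notin Z:v_u>\delta/4\}+\Lambda\,\#\{u:v_u>2\},\tag{3}$$
*where $g(\delta)=\Lambda\big(1+d\log(2/\delta)/\log N\big)$.*

*Proof.* For each set $J$ of contexts and each integer $i\ge1$, fix a $2^{-i-2}$-net in $\lVert\cdot\rVert_\infty$ of
$$\{y_{J^c}:y\in Y,\ \lVert y_{J^c}\rVert_\infty\le B+2\}.$$
By the volume bound, it needs at most $(C_32^i)^d$ points. Associate with each net point $\tilde y$ the set $E=\{u\notin J:v_u(\tilde y)>\frac34\,2^{-i}\}$.

Assign contexts to classes independently and uniformly at random. For a fixed $E$ and a fixed class $Z$, the variable $X=M^{(|E\cap Z|-|E\setminus Z|)/2}$ has
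$$\mathbb E X\le(2/\sqrt M)^{|E|}\le1.$$
Apply Markov's inequality at the threshold $3M\,2^iN^{|J|}(C_32^i)^d$. Summed over classes, net points, $i$ and $J$, the failure probability is at most
$$\tfrac13\sum_{i\ge1}2^{-i}\sum_JN^{-|J|}=\tfrac13(1+1/N)^N<1.$$
So some partition stays below all the thresholds. Since $\log M\ge\frac{1-\beta}2\log N$, that partition satisfies
$$|E\cap Z|\le|E\setminus Z|+C_4\big(1+|J|+di/\log N\big)\tag{4}$$
for all these choices.

Given $y$ and $\delta$, choose $i$ with $2^{-i}<\delta\le2^{1-i}$, so that $i\le\log_2(2/\delta)$. Put $J=\{u:v_u>2\}$, and take the net point nearest to $y_{J^c}$. The excess is 1-Lipschitz, so
$$\{u\notin J:v_u>\delta\}\subseteq E\subseteq\{u:v_u>\delta/4\}.$$
The left side of (3) is thus at most $|J|+|E\cap Z|$, and (4) gives the claim. ∎

Fix this partition. For a class $Z$, define
$$\mathcal L_Z(y)=\sum_{u\notin Z}v_u+\#\{u:v_u>2\}.$$
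Integrating (3) over $\delta\in(0,x]$, where $x\le1$, gives
$$\sum_{s\in Z}\min(v_s,x)\le\int_0^xg(\delta)\,d\delta+\Lambda\,\mathcal L_Z(y).\tag{5}$$

#### Choosing the faults

Define
$$g^*=\Lambda\big(7+3\log\tfrac2\eta\big),\qquad C_5=\max\{e^2,\ 4(4g^*+1)^2C_1\},\qquad\delta^*=\min\{1,\ C_5N^{-2/(d-2)}\}.$$
If $\delta^*<1$, then $d-2<\log N$. Since $d\le3(d-2)$, it follows that $d\le3\log N$ and $d\log(1/\delta^*)\le6\log N$. Hence
$$\delta^*<1\quad\Longrightarrow\quad g(\delta)\le g^*\ \text{ for all }\delta\in[\eta\delta^*,1].\tag{6}$$

Call a context $s$ in class $Z$ *exposed on side $\sigma$* if some $y\in Y$ satisfies
$$\min(v_s^\sigma(y),1)>\max\{\delta^*,\ 4\mathcal L_Z(y)/\eta\}.$$

**Lemma 5.** *At most $N/2$ contexts are exposed on both sides.*

*Proof.* If $\delta^*=1$, no context is exposed. Otherwise, let $y$ witness that $s\in Z$ is exposed on side $\sigma$, and put $x=\min(v_s^\sigma(y),1)$. Then $\mathcal L_Z(y)<\eta x/4<1$. So no excess is above $2$, and every excess outside $Z$ is below $\eta x/4$. By (3) with $\delta=\eta x$, and by (6), at most $g^*$ contexts $u$ have $v_u(y)>\eta x$.

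Form a graph on the contexts exposed on both sides. For each such $s$ and each of its two witnesses, join $s$ to those vertices $u\ne s$ with $v_u(y)>\eta x$. The average degree is at most $4g^*$. By Turán's theorem, some independent set $I$ contains at least a fraction $1/(4g^*+1)$ of the vertices.

The witnesses isolate each $s\in I$ in $I$ at level $\delta^*$. By Lemma 3, the number of vertices is at most
$$(4g^*+1)(C_1/\delta^*)^{(d-2)/2}=(4g^*+1)(C_1/C_5)^{(d-2)/2}N\le N/2.\qquad∎$$

Since $Mk\le N/2$, some class $Z$ contains a set $K$ of $k$ contexts, each unexposed on some side $\sigma_s$. Use the hard profile for $(K,\sigma)$, with the constant fault size
$$\epsilon=\frac{c_0}{2(\Lambda+4g^*/\eta)}.$$

Let $y\in Y$, and put $x=\min\{1,\max\{\delta^*,4\mathcal L_Z(y)/\eta\}\}$. The chosen sides are unexposed, so $\min(v_s^{\sigma_s},1)\le\min(v_s,x)$ for $s\in K$. If $x>\delta^*$, then $\delta^*<1$ and (6) bounds $g$ on $[\delta^*,x]$. In either case, (5) gives
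$$\sum_{s\in K}\min(v_s^{\sigma_s},1)\le\int_0^{\delta^*}g(\delta)\,d\delta+\big(\Lambda+4g^*/\eta\big)\mathcal L_Z(y).$$

The bracket in (1) is at least each of the two summands of $\mathcal L_Z(y)$, so it is at least $\mathcal L_Z(y)/2$. By the choice of $\epsilon$, the terms in $\mathcal L_Z(y)$ cancel. This leaves
$$N\Gamma\le\epsilon\int_0^{\delta^*}g(\delta)\,d\delta=\epsilon\,\delta^*g(\delta^*/e).$$
Since $N\Gamma^*\ge2k\epsilon^2$, the slowdown is at least $2k\epsilon/\big(\delta^*g(\delta^*/e)\big)$. There are two cases.

- If $\delta^*<1$, then $g(\delta^*/e)\le g^*$ by (6), because $\eta<1/e$. The slowdown is $\Omega(kN^{2/(d-2)})$.
- If $\delta^*=1$, then $N^{2/(d-2)}\le C_5$. The slowdown is $\Omega\big(k\log N/(d+\log N)\big)$, and it is also at least $1$.

In both cases we obtain the lower bound of Theorem 5. ∎
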